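# The Gain from Non-Gaussian Tasks in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed-design linear regression with Gaussian tasks, Konobeev, Kuzborskij and Szepesvári showed that weighted biased regularization has optimal transfer risk up to a constant factor. The risk of this method depends only on the covariance of the tasks, but its optimality relies on their being Gaussian. We determine how far it can be beaten when the task parameters are linear images of log-concave factors that are independent or reflection symmetric.

With $n\ge2$ tasks of average size $m$, the largest possible gain in excess risk is $\Theta(n\log(1+m))$. The upper limit holds for every design, dimension, covariance and noise level, and uniform factors attain it. The part of the Gaussian risk that persists with infinitely many tasks has its own sharp factor, $\Theta(n\log(1+m_n/n))$, where $m_n$ is the size of the target task. For independent factors with any given symmetric log-concave density, we find the largest gain up to universal constants, as a one-dimensional integral of the hazard rate.

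## 1 Introduction

A meta-learner receives data from several tasks and is judged by its error on one of them. In the model of Baxter (2000), the tasks are independent draws from an *environment*. Konobeev et al. (2021) solved the case of fixed-design linear regression in a Gaussian environment with unknown mean. Up to a constant factor, the best transfer risk at an input $x$ is

$$x^\top Mx+x^\top\mathcal Tx+\sigma^2 .$$

The first term is the cost of estimating the mean of the environment. The second would remain even if that mean were known. A weighted form of biased regularization attains this value. Since the method is linear in the labels, it has the same risk in every environment with the same covariance. *How much better can a learner do when the environment is not Gaussian? Does its advantage grow with the number of tasks, with their sizes, or with the dimension?*

To see what is at stake, let a task have $m$ independent coordinates, the $j$th uniform on $[\alpha_j,\alpha_j+1]$. We observe all of them shifted by a common unknown number, which we want to estimate. If $\alpha$ is known, averaging has squared error of order $1/m$, while the midrange has squared error of order $1/m^2$. Now suppose that $\alpha$ is unknown and that we have one earlier, unshifted task. Only the differences between the two tasks are informative. They have a triangular density, for which the best rate is $1/(m\log m)$ (see Woodroofe, 1972; Ibragimov and Has'minskii, 1981). Not knowing the mean costs the linear method a factor of two, but it cuts the advantage of nonlinear methods from $m$ to $\log m$. We will show that no design does better with two tasks, and find the answer for any number of tasks.

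Existing theory does not settle the question. Jin et al. (2024) drop the Gaussian assumption, but prove optimality only among generalized ridge estimators. The lower bounds of Lucas et al. (2021), Tripuraneni et al. (2021) and Niu et al. (2024) are worst-case over the task parameters, so they do not limit what is possible in a given environment. Denevi et al. (2020) show that conditioning the bias on side information can help, for instance when tasks form clusters. We study log-concave environments, which have no clusters.

The classical tools also leave a gap. The van Trees inequality (Gill and Levit, 1995) bounds the gain by the Fisher information of the task distribution, which is infinite in the example above. Testing arguments that treat the $s$ latent factors of each task separately bound it by $O(ns)$. Neither uses the fact that the mean is unknown.

**Our contributions.** We first show that, for every log-concave factor distribution, the largest gain over all designs is determined by the directional variation of the law of the *differences* between tasks (Theorem 3.2). For factors that are independent or reflection symmetric, we then prove that every learner has worst-case excess risk at least a universal constant times

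$$\frac{x^\top Mx}{n\log(1+N/n)}+\frac{x^\top\mathcal Tx}{n\log(1+m_n/n)},$$

where $N$ is the total sample size (Theorem 4.1). Examples show that neither denominator can be reduced by more than a constant (Theorem 4.2). Finally, we give matching distribution-dependent bounds for each symmetric log-concave factor density (Theorem 4.3). To our knowledge, these are the first sharp bounds of this kind.

Two ideas are borrowed. Gupta et al. (2022) use the Fisher information of a Gaussian-smoothed density in location problems. Bobkov et al. (2014) spread derivatives over the factors of a convolution to bound the Fisher information of a sum of three variables. A difference has only two terms, which is the borderline case. The work here lies in obtaining the exact logarithm, linear growth in $n$, and no dependence on the dimension.

## 2 Setup

There are $n\ge2$ tasks, the last of which is the target. Task $i$ has a fixed design $X_i\in\mathbb R^{m_i\times d}$ with $m_i\ge1$, and labels

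$$Y_i=X_i\theta_i+\sigma\varepsilon_i,\qquad \theta_i=\alpha+Bw_i .$$

Here $\sigma>0$, $B\in\mathbb R^{d\times s}$, and each $\varepsilon_i$ is standard Gaussian. The *factors* $w_i$ have a log-concave density $p$ on $\mathbb R^s$ that is isotropic, meaning that it has mean zero and identity covariance. All the $w_i$ and $\varepsilon_i$ are independent. The task covariance is $\Sigma=BB^\top$, and $s$ may be smaller or larger than $d$.

Let $N=\sum_im_i$. Let $Y$ and $\Psi$ stack the $Y_i$ and the $X_i$, and assume that $\Psi$ has rank $d$. The learner knows $p,B,\sigma$ and the designs, but not $\alpha$. The minimax transfer risk at $x\ne0$ is $\sigma^2+\mathcal R(x)$, where

$$\mathcal R(x)=\inf_{\hat Y}\sup_{\alpha\in\mathbb R^d}\mathbb E(\hat Y-x^\top\theta_n)^2 .$$

We write the benchmark of Konobeev et al. in a form that allows singular $\Sigma$. Let $K$ be block diagonal with blocks $K_i=X_i\Sigma X_i^\top+\sigma^2I$, and put

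$$A=I-\Sigma X_n^\top K_n^{-1}X_n,\qquad \mathcal T=A\Sigma,\qquad M=A(\Psi^\top K^{-1}\Psi)^{-1}A^\top .$$

Weighted biased regularization predicts $x^\top\hat\theta$, where

$$\hat\alpha=(\Psi^\top K^{-1}\Psi)^{-1}\Psi^\top K^{-1}Y,\qquad \hat\theta=A\hat\alpha+\Sigma X_n^\top K_n^{-1}Y_n .$$

This is the best linear unbiased predictor (Henderson, 1975). Its excess risk is $\mathcal G(x)=x^\top(M+\mathcal T)x$ for every $p$. We call $\mathcal G(x)/\mathcal R(x)$ the *gain*, and write $\Gamma_n(p)$ for its supremum over $d,B,\sigma,x$ and the designs.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants, and $\mathrm{TV}$ is the total variation distance between laws.

## 3 Sufficiency of Task Differences

Write $U=x^\top(\theta_n-\hat\theta)$ for the error of the linear method and $Z=Y-\Psi\hat\alpha$ for its residuals. Neither depends on $\alpha$. As in Pitman's (1939) treatment of location problems, an optimal learner only needs to correct the linear prediction by a function of $Z$.

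**Proposition 3.1.** $\mathcal R(x)=\mathbb E\operatorname{Var}(U\mid Z)$, and the predictor $x^\top\hat\theta+\mathbb E[U\mid Z]$ attains this value.

*Proof.* See Appendix A. ∎

For Gaussian factors, $U$ and $Z$ are independent, so the gain is exactly one.

Adding a vector $a$ to every $w_i$ has the same effect as adding $Ba$ to $\alpha$. Hence $(Z,U)$ depends on $w=(w_1,\dots,w_n)$ only through

$$\bar w=(w_2-w_1,\dots,w_n-w_1).$$

We measure how fast the law of these differences moves under translation. For $u\in\mathbb R^{ns}$, let

$$v(u)=\sup_{t>0}\frac2t\,\mathrm{TV}\big(\bar w,\overline{w+tu}\big),\qquad V_n(p)=\sup_{u\ne0}\frac{v(u)}{\|u\|}.$$

**Theorem 3.2.** For every isotropic log-concave $p$ and every $n\ge2$,

$$\max\{1,\tfrac18V_n(p)^2\}\le\Gamma_n(p)\le16\big(1+V_n(p)^2\big).$$

*Proof.* See Appendix A. ∎

## 4 Problem-Dependent Bounds

Call a unit vector $\nu$ an *axis* of $p$ if one of the following holds:

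- $p$ is invariant under reflection in $\nu^\perp$;
- $\nu^\top w_1$ is independent of the projection of $w_1$ onto $\nu^\perp$.

Our first result assumes that the axes span $\mathbb R^s$. They need not be orthogonal. This covers all product densities, symmetric or not. It also covers densities that are even in each coordinate, spherical densities, and the uniform density on a simplex. Barthe and Cordero-Erausquin (2013) use such reflection hypotheses for variance estimates. The matrix $B$ and the designs are arbitrary and need not respect the axes.

**Theorem 4.1.** Suppose that the axes of $p$ span $\mathbb R^s$. Then, for all $B,\sigma,x$ and all designs,

$$\mathcal R(x)\ge c\left[\frac{x^\top Mx}{n\log(1+N/n)}+\frac{x^\top\mathcal Tx}{n\log(1+m_n/n)}\right].$$

*Proof.* See Appendix B.1. ∎

Each term is sharp for every number of tasks and every sample size.

**Theorem 4.2.** For all $n\ge2$ and $m\ge1$, there are instances with independent uniform factors in which, for all sufficiently small $\sigma$:

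(a) all tasks have size $m$, and $\displaystyle\mathcal R(x)\le\frac{C\,x^\top Mx}{n\log(1+m)}$;

(b) the target has size $m$, and $\displaystyle\mathcal R(x)\le\frac{C\,x^\top\mathcal Tx}{n\log(1+m/n)}$.

*Proof.* See Appendix C.2. ∎

Smoother factors permit smaller gains. For a log-concave density $\rho$ on $\mathbb R$, let $S(t)=\int_t^\infty\rho$ and define $t_q$ by $S(t_q)=q$. The *hazard profile* of $\rho$ is

$$h(q)=\rho(t_q)/q,\qquad 0<q<1 .$$

**Theorem 4.3.** Let $\rho$ be any even log-concave density with variance one. For all $n\ge2$ and $s\ge1$,

$$\Gamma_n(\rho^{\otimes s})\asymp\Phi:=\int_{1/(2n\sqrt s)}^{1/2}\min\{1,nq\}\,h(q)^2\,dq .$$

The constants do not depend on $\rho$, $n$ or $s$. A gain of this order is attained with $d=s+1$ and $s$ examples per task.

*Proof.* See Appendices B.2 and C.1. ∎

### 4.1 Interpretation of the Results

The gain is governed by the edge of the factor density. Take $\rho(t)\propto(a^2-t^2)^{\beta-1}$ on $(-a,a)$, with $\beta\ge1$ and $a$ chosen to give unit variance. Then $h(q)$ has order $q^{-1/\beta}$ on $(0,1/2]$, and evaluating $\Phi$ gives four regimes.

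**Corollary 4.4.** Up to constants that depend only on $\beta$, the largest gain is as follows.

| Edge exponent | $\Gamma_n(\rho^{\otimes s})$ |
|---|---|
| $\beta=1$ (uniform) | $n\log(1+s)$ |
| $1<\beta<2$ | $n^{2/\beta-1}$ |
| $\beta=2$ | $\log n$ |
| $\beta>2$ | $1$ |

More generally, $\sup_{n,s}\Phi=\int_0^{1/2}h^2$. By Hardy's inequality, this is finite exactly when $\rho$ has finite Fisher information. So, among these environments, finite Fisher information is necessary as well as sufficient for weighted biased regularization to be optimal up to a constant.

The value of additional tasks also changes. In the instance of Theorem 4.2(b), the earlier tasks are fully observed. For small $\sigma$, Theorems 4.1 and 4.2 give

$$\mathcal G(x)=1+\frac{1+\sigma^2}{n-1},\qquad \mathcal R(x)\asymp\frac1{n\log(1+m/n)} .$$

By the Gaussian formula, all tasks after the first earlier one together improve the risk by a factor of about two. The optimal risk instead keeps falling, from order $1/\log(1+m)$ to order $1/m$. It levels off only when the number of tasks is comparable to $m$.

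### 4.2 Proof Sketches

The lower bounds rest on one identity. If task $i$ has factor density $p_i$, the differences have density

$$f(y)=\int_{\mathbb R^s}\prod_{i=1}^np_i(y_i+a)\,da, \tag{1}$$

where we identify points $y$ that differ by a common shift. Let $\partial_i$ differentiate $y_i$ along a fixed axis. Shift invariance gives

$$\partial_n^2f=-\sum_{i<n}\partial_i\partial_nf . \tag{2}$$

Each term on the right differentiates two *different* densities once. So the second derivative of $f$ has total mass $O(n)$, even when $p$ has jumps. The next lemma turns this into a bound on Fisher information, at the price of a logarithm.

**Lemma 4.5.** Let $f$ be a log-concave density and $\partial$ a directional derivative. Suppose that on almost every line in this direction, $f$ is either zero or smooth and positive. If $A_j=\int|\partial^jf|$ is finite for $j=1,2,3$, then

$$\int\frac{(\partial f)^2}{f}\le\int_0^\infty\min\Big\{A_1,\frac{A_2}\lambda,\frac{2A_3}{\lambda^2}\Big\}\,d\lambda .$$

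*Proof.* Let $g>0$ be the restriction of $f$ to a line on which $g,g',g'',g'''$ are integrable. Then $\sup|g^{(j-1)}|\le\frac12\|g^{(j)}\|_1$. Taylor's formula and $g\ge0$ give Glaeser's inequality $(g')^2\le2g\sup|g''|$.

By log-concavity, the set $\{g'/g>\lambda\}$ is either empty or a half-line $(-\infty,t)$ with $g'(t)=\lambda g(t)$. In the latter case,

$$\int_{g'/g>\lambda}|g'|=g(t)\le\frac12\min\Big\{\|g'\|_1,\frac{\|g''\|_1}\lambda,\frac{2\|g'''\|_1}{\lambda^2}\Big\}.$$

The same bound holds on $\{g'/g<-\lambda\}$. Since $\int(g')^2/g=\int_0^\infty\int_{|g'|/g>\lambda}|g'|\,d\lambda$, integrating over the lines proves the claim. ∎

A small Gaussian perturbation controls $A_3$. Its size can be chosen from the sample sizes alone, because task $i$ reveals only an $m_i$-dimensional projection of its factors. The axes are eigenvectors of the Fisher matrix, so the bound passes from the axes to all directions without loss.

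For the examples, we split the tasks into two groups. For each factor, we subtract the minimum over one group from the maximum over the other, which removes the unknown mean. The few factors for which this difference is unusually large are very informative. For uniform factors, each of about $\log s$ scales contributes the same amount of information.

## 5 Conclusions

For the environments studied here, the Gaussian formula for the excess transfer risk can be beaten by a factor of order $n\log(1+N/n)$, and by no more. Our bounds on what learners can achieve apply all the more when the factor distribution is unknown. The learners in our examples know it.

We have not proved Theorem 4.1 for log-concave densities whose axes do not span the space. Theorem 3.2 still characterizes their largest gain, and leads to a concrete question: is $V_n(p)^2\le Cn\log(1+s)$ for every isotropic log-concave $p$ on $\mathbb R^s$? We do not know the answer even for $n=2$.

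## A Reduction to Task Differences

We use the following standard facts.

1. Marginals, linear images and convolutions of log-concave densities are log-concave (Prékopa, 1973).
2. A log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala, 2007). Like any density with variance one, its supremum is at least $1/\sqrt{12}$.
3. For a log-concave density $\rho$ on $\mathbb R$, the function $qh(q)$ is concave, since its derivative is $-(\rho'/\rho)(t_q)$. Hence $h$ is nonincreasing, and
$$qh(q)\ge\tfrac12rh(r)\qquad\text{for }r\le q\le\tfrac12. \tag{3}$$
If $\rho$ is even, then on $(0,1/2]$ the function $qh(q)$ is nondecreasing and $|\rho'/\rho|(\pm t_q)\le h(q)$ almost everywhere.

**Proof of Proposition 3.1.** The stated predictor has the stated risk for every $\alpha$. For the converse, randomization does not help, by Jensen's inequality. Put $\Delta=\hat\alpha-\alpha$. The law of $(\Delta,Z,U)$ does not depend on $\alpha$, and every predictor has the form $x^\top\hat\theta+r(\alpha+\Delta,Z)$.

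Average its risk over $\alpha$ in the ball of radius $R$. Keep only the event $E_b=\{\|\Delta\|\le b\}$, change variables to $\alpha+\Delta$, and restrict the new variable to the ball of radius $R-b$. The average risk is then at least

$$(1-b/R)^d\,\inf_{r}\mathbb E\big[\mathbf 1_{E_b}(U-r(Z))^2\big].$$

Let $R\to\infty$. The infimum equals

$$\mathbb E[\mathbf 1_{E_b}U^2]-\mathbb E\frac{\mathbb E[\mathbf 1_{E_b}U\mid Z]^2}{\mathbb P(E_b\mid Z)},$$

with $0/0=0$. The fraction is at most $\mathbb E[U^2\mid Z]$. By dominated convergence, the expression tends to $\mathbb E\operatorname{Var}(U\mid Z)$ as $b\to\infty$. ∎

**Lemma A.1.** Let $\omega=(w,\varepsilon)$. There are vectors $a,a_0$ with the following properties.

- $\|a\|^2=\mathcal G(x)$ and $\|a_0\|^2=x^\top\mathcal Tx$, and $a_0$ is supported on the coordinates of task $n$.
- For nonzero $b\in\{a,a_0\}$, adding $tb/\|b\|^2$ to $\omega$ changes $(Z,U)$ to $(Z,U+t)$.

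Moreover, for $t>0$,

$$\mathrm{TV}\big((Z,U),(Z,U+t)\big)\le\tfrac12\quad\Longrightarrow\quad\mathcal R(x)\ge t^2/16 . \tag{4}$$

*Proof.* We have $U=U_0-x^\top A\Delta$, where

$$U_0=x^\top\big(Bw_n-\Sigma X_n^\top K_n^{-1}(X_nBw_n+\sigma\varepsilon_n)\big).$$

The variable $U_0$ has variance $x^\top\mathcal Tx$ and is uncorrelated with $Y$. The vector $\Delta$ has covariance $(\Psi^\top K^{-1}\Psi)^{-1}$ and is uncorrelated with $Z$.

Define $a,a_0$ by $U=a^\top\omega$ and $U_0=a_0^\top\omega$. Since $\omega$ is isotropic, adding $b$ to $\omega$ changes any linear function of $\omega$ by its covariance with $b^\top\omega$. This proves both properties.

For (4), fix any function $r$. The events $|U-r(Z)|<t/2$ and $|U+t-r(Z)|<t/2$ are disjoint, and their probabilities differ by at most $1/2$. So the first has probability at most $3/4$, and Proposition 3.1 applies. ∎

The converse uses a moment comparison of the kind introduced by Borell (1973).

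**Lemma A.2.** Let $(Z,U)$ have a log-concave density, with $U$ real-valued. Put $v=\sup_{t>0}\frac2t\mathrm{TV}((Z,U),(Z,U+t))$. Then $\mathbb E\operatorname{Var}(U\mid Z)\le8/v^2$.

*Proof.* Write the density as $e^{-\phi}$, with $\phi$ convex and lower semicontinuous. Unimodality in $t$ gives $v=2\int\max_te^{-\phi(z,t)}dz$.

Let $\ell(z,y)$ be the length of the interval $\{t:\phi(z,t)\le y\}$. This function is concave where it is positive. By Prékopa's theorem,

$$\Theta(r)=\iint\mathbf 1\{\ell(z,y)>r\}e^{-y}\,dy\,dz$$

is log-concave on $[0,\infty)$. Also $\int\Theta=1$ and $\Theta(0)=v/2$. Hence $\Theta$ lies first above and then below the exponential density with rate $v/2$. It follows that $\int r^2\Theta(r)\,dr\le8/v^2$.

Let $t^*(z)$ minimize $\phi(z,\cdot)$. It belongs to each of the nonempty intervals above. Writing $e^{-\phi}=\int_\phi^\infty e^{-y}dy$, we get

$$\mathbb E(U-t^*(Z))^2\le\iint\frac{\ell^3}{3}e^{-y}\,dy\,dz=\int r^2\Theta(r)\,dr .\qquad∎$$

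**Proof of Theorem 3.2.** Split the vector in Lemma A.1 as $a=(a_w,a_\varepsilon)$. Since $(Z,U)$ is a function of $(\bar w,\varepsilon)$,

$$\mathrm{TV}\big((Z,U),(Z,U+t)\big)\le\frac{t\,(V_n\|a_w\|+\|a_\varepsilon\|)}{2\mathcal G(x)}\le\frac t2\sqrt{\frac{1+V_n^2}{\mathcal G(x)}}.$$

Now (4) gives $\Gamma_n\le16(1+V_n^2)$.

Clearly $\Gamma_n\ge1$. For the remaining bound, take $u=(u_1,\dots,u_n)$ with $\sum_iu_i=0$ and $\|u\|=1$. This loses nothing, because centering $u$ preserves $v(u)$ and does not increase its norm. Set

$$d=s+1,\qquad B=\begin{pmatrix}0\\I_s\end{pmatrix},\qquad X_i=(u_i\ \ I_s),\qquad x=(1,0,\dots,0)^\top. \tag{5}$$

Then $x^\top\mathcal Tx=0$ and $x^\top Mx=1+\sigma^2$.

Put $w'=w+\sigma\varepsilon$. Then $U=-u^\top w'$, and $Z$ is the projection of $w'$ orthogonal to $u$ and to the common shifts. Thus $(Z,U)$ is a linear change of coordinates of $\overline{w'}$, and moving $w'$ along $-u$ moves only $U$, at unit speed.

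Lemma A.2 gives $\mathcal R(x)\le8/v'(u)^2$, where $v'$ is defined like $v$ but from $w'$. Total variation is lower semicontinuous under weak convergence, so

$$\limsup_{\sigma\to0}\mathcal R(x)\le8/v(u)^2. \tag{6}$$

Taking the supremum over $u$ completes the proof. ∎

## B Proof of the Lower Bounds

### B.1 Lower Bound for Every Design

Estimates of the following type are known (cf. Eldan and Klartag, 2008). We include a short proof.

**Lemma B.1.** Let $\xi\in\mathbb R^k$ be isotropic and log-concave, and let $\gamma$ be an independent standard Gaussian vector. Then $\mathrm{TV}(\xi,\xi+\eta\gamma)\le6.5\,k\eta$ for all $\eta>0$.

*Proof.* By convolving with a narrow Gaussian, rescaling and passing to the limit, we may assume that the density $e^{-\phi}$ is smooth and has finite Fisher information. Integration by parts gives $\mathbb E\nabla\phi(\xi)=0$ and $\mathbb E\,\xi^\top\nabla\phi(\xi)=k$. Convexity then yields $\phi(0)\le\mathbb E\phi(\xi)\le\min\phi+k$.

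For an independent copy $\xi'$, convexity also gives

$$\nabla\phi(\xi)^\top\xi'\le\big[\xi^\top\nabla\phi(\xi)-\phi(\xi)+\phi(0)\big]+\big[\phi(\xi')-\min\phi\big].$$

Each bracket is nonnegative and has mean at most $k$. By Fact 2, $\mathbb E(\nu^\top\xi')_+\ge1/8$ for every unit vector $\nu$. Taking positive parts and expectations gives $\mathbb E\|\nabla\phi(\xi)\|\le16k$. Therefore

$$\mathrm{TV}(\xi,\xi+\eta\gamma)\le\tfrac\eta2\,\mathbb E|\gamma^\top\nabla\phi(\xi)|\le16k\eta/\sqrt{2\pi}.\qquad∎$$

**Proof of Theorem 4.1.** We treat two cases together, with $a,a_0$ as in Lemma A.1:

- $b=a$ and $\mathcal S=\{1,\dots,n\}$;
- $b=a_0\ne0$ and $\mathcal S=\{n\}$.

Let $N_{\mathcal S}=\sum_{i\in\mathcal S}m_i$. It suffices to prove in both cases that

$$\mathcal R(x)\ge\frac{c\|b\|^2}{n\log(1+N_{\mathcal S}/n)}. \tag{7}$$

*Smoothing.* Set $\eta=1/(104N_{\mathcal S})$. For $i\in\mathcal S$, add independent $\mathcal N(0,\eta^2I)$ noise to $w_i$. Define $(Z',U')$ from the new factors by the same linear formulas as $(Z,U)$.

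These formulas involve the factors only through the vectors $X_iBw_i$ and the number $x^\top Bw_n$. So they use an orthogonal projection of $w_i$ of dimension at most $m_i+1\le2m_i$. This projection is isotropic and log-concave. By Lemma B.1,

$$\mathrm{TV}\big((Z,U),(Z',U')\big)\le13\eta N_{\mathcal S}=\tfrac18. \tag{8}$$

*Information along an axis.* Let $p_i$ be the new factor densities, and let $f$ be given by (1). The density $f$ is log-concave. As a function of $y_n$, it is either zero or smooth and positive.

Fix an axis $\nu$. The distributional derivative $\partial_\nu p$ has total mass at most $2$. For a reflection axis, the maximum of $p$ on each line parallel to $\nu$ lies in $\nu^\perp$, so this mass is twice the density of $\nu^\top w_1$ at zero. For an independent axis, it is twice the supremum of that density. Fact 2 covers both cases.

Convolution does not increase total mass. The first two derivatives of the standard normal density have $L^1$ norm at most one. Hence

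$$\|\partial_\nu p_i\|_1\le2\ \text{ for all }i,\qquad\|\partial_\nu^2p_n\|_1\le2/\eta,\qquad\|\partial_\nu^3p_n\|_1\le2/\eta^2 .$$

Passing to differences does not increase the total mass of a signed measure. Using also (2) and its derivative, we find that $A_j=\int|\partial_n^jf|$ satisfies

$$A_1\le2,\qquad A_2\le4n,\qquad A_3\le\min\{4n/\eta,\ 2/\eta^2\}.$$

Apply Lemma 4.5 in two ways. First, split its integral at $2n$ and at $\max\{2n,2/\eta\}$. Second, use only $A_1\le2$ and $A_3\le2/\eta^2$. This gives

$$\int\frac{(\partial_nf)^2}f\le F_0:=\min\Big\{4n\Big(2+\log_+\frac1{n\eta}\Big),\ \frac6\eta\Big\}.$$

Use the first entry when $N_{\mathcal S}\ge n$ and the second otherwise. We obtain

$$1+2F_0\le Cn\log(1+N_{\mathcal S}/n). \tag{9}$$

*Information in every direction.* Let $\zeta_n=\nabla_{y_n}\log f$ and $F=\mathbb E\zeta_n\zeta_n^\top$. This matrix is finite because $p_n$ is Gaussian-smoothed.

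Every axis $\nu$ is an eigenvector of $F$. For a reflection axis, $F$ commutes with the reflection. For an independent axis, $f$ factorizes, so the components of $\zeta_n$ along $\nu$ and $\nu^\perp$ are independent and centered. Since the axes span $\mathbb R^s$, we conclude that $F\preceq F_0I$. This controls every shift of task $n$ alone.

When all tasks are smoothed, the scores $\zeta_i=\nabla_{y_i}\log f$ are exchangeable and sum to zero. Thus $\mathbb E\zeta_i\zeta_j^\top=-F/(n-1)$ for $i\ne j$, and

$$\mathbb E\Big(\sum_iu_i^\top\zeta_i\Big)^2\le\frac n{n-1}\sum_iu_i^\top Fu_i\le2F_0\|u\|^2 .$$

*Testing.* In both cases, the joint law of the smoothed differences and $\varepsilon$ has Fisher information at most $(1+2F_0)\|b\|^2$ along $b$. The total variation caused by a translation is at most half the square root of the Fisher information along it. Together with (8), this gives

$$\mathrm{TV}\big((Z,U),(Z,U+t)\big)\le\frac14+\frac{t\sqrt{1+2F_0}}{2\|b\|}.$$

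Take $t=\|b\|/(2\sqrt{1+2F_0})$. Then (4) and (9) prove (7). ∎

### B.2 Lower Bound for a Given Factor Density

We prove the half of Theorem 4.3 that limits all learners, namely $\Gamma_n\le C\Phi$. Write

$$q_0=\frac1{2n\sqrt s},\qquad I(r)=\int_r^{1/2}h(q)^2\,dq .$$

Since $h(1/2)\ge1/\sqrt3$ and $q_0\le1/4$, we have $\Phi\ge c$. By Theorem 3.2, it is enough to show $V_n^2\le C\Phi$. We will use that, by Fact 3,

$$I(r)\ge\int_r^{2r}h^2\ge\tfrac12rh(r)^2\qquad\text{for }r\le\tfrac14 . \tag{10}$$

Let $f$ be the density (1) for a single factor. It is log-concave, and it is continuous because $n\ge2$. Hence it is absolutely continuous on lines. Put $\zeta=\partial_n\log f$.

**Lemma B.2.** For $0<r\le1/4$,

$$\mathbb P\big(|\zeta|>3h(r)\big)\le Cr\min\{1,\ nI(r)/h(r)^2\}.$$

*Proof.* Let $\delta=1/h(r)$. Moving task $n$ up by $\delta$ has the same effect on the differences as moving all other tasks down by $\delta$. Consider the independent events on which these two moves are costly:

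$$E=\{\rho(w_n+\delta)<\rho(w_n)/e\},\qquad E'=\Big\{\prod_{i<n}\rho(w_i-\delta)<\frac1e\prod_{i<n}\rho(w_i)\Big\}.$$

To the left of $t_r$, both $-\rho'/\rho$ and the hazard rate are at most $h(r)$. Hence $\mathbb P(E)\le S(t_r-\delta)\le er$.

Next we bound $H=\int(\sqrt{\rho(t)}-\sqrt{\rho(t-\delta)})^2dt$. By Cauchy–Schwarz, the points with $[t-\delta,t]\subset[-t_r,t_r]$ contribute at most

$$\frac{\delta^2}4\int_{-t_r}^{t_r}\frac{(\rho')^2}{\rho}\le\frac{\delta^2I(r)}2 .$$

The remaining points contribute at most $2(r+er)$. By (10), $H\le17I(r)/h(r)^2$. Squared Hellinger distance is subadditive over products, so $(1-e^{-1/2})^2\,\mathbb P(E')\le nH$.

Let $f_*$ be the density of the differences restricted to the event $E\cap E'$. In (1), apply the first move outside $E$ and the second move outside $E'$. With $\mathbf e_n$ the last coordinate vector, we obtain

$$f(y)\le f_*(y)+2e\,f(y+\delta\mathbf e_n).$$

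Where $\zeta<-3/\delta$, log-concavity gives $f(y+\delta\mathbf e_n)\le e^{-3}f(y)$, and so $f\le2f_*$ there. Thus $\mathbb P(\zeta<-3h(r))\le2\,\mathbb P(E)\mathbb P(E')$. The upper tail is the same by symmetry. ∎

Set $\Lambda=\sqrt{ns\Phi}$ and $\Xi=\mathbb E\min\{\zeta^2,\Lambda|\zeta|\}$. We claim that $\Xi\le C\Phi$. We have $h(1/4)\le4$ and $h(r/2)\le2h(r)$. Summing Lemma B.2 over $r\in\{1/4,1/8,\dots\}$ therefore gives

$$\Xi\le C+C\sum_rr\min\{h(r)^2,nI(r)\}\min\{1,\Lambda/h(r)\}.$$

We split the sum into three ranges.

- For $r\ge1/(2n)$, inequality (10) gives $\sum rh(r)^2\le4\Phi$.
- For $q_0\le r<1/(2n)$, exchanging sum and integral gives $\sum nrI(r)\le2\Phi$.
- For $r<q_0$, Fact 3 gives $I(r)\le I(q_0)+h(r)\,q_0h(q_0)\log(q_0/r)$. These terms therefore sum to at most $C\big(nq_0I(q_0)+\Lambda nq_0^2h(q_0)\big)$.

In the last bound, $nq_0I(q_0)\le\Phi$. Then (10) gives $nq_0^2h(q_0)^2\le2\Phi$, and hence $\Lambda nq_0^2h(q_0)\le\Phi$. This proves the claim.

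Now let $\zeta_{ij}$ be the score for task $i$ and factor $j$, so that $v(u)=\mathbb E|\sum_{ij}u_{ij}\zeta_{ij}|$. The columns $\zeta_{\cdot j}$ are i.i.d. Each is exchangeable and sums to zero. Permute each column independently at random, and apply Cauchy–Schwarz over the permutations:

$$v(u)\le\mathbb E\Big(\frac1{n-1}\sum_j\|u_{\cdot j}\|^2\|\zeta_{\cdot j}\|^2\Big)^{1/2}.$$

The right side is a symmetric concave function of the numbers $\|u_{\cdot j}\|^2$. For $\|u\|=1$, it is therefore largest when all of them equal $1/s$. Separating the entries below and above $\Lambda$, we get

$$V_n\le\frac{\mathbb E(\sum_{ij}\zeta_{ij}^2)^{1/2}}{\sqrt{(n-1)s}}\le\frac{\sqrt{ns\,\Xi}+ns\,\Xi/\Lambda}{\sqrt{(n-1)s}}\le C\sqrt\Phi .\qquad∎$$

## C Proof of the Upper Bounds

By (6), a direction with large $v(u)$ yields a design with small risk. We find such directions by building concentrated statistics. Suppose that $D$ depends only on $\bar w$ and that $D(w+tu)=D(w)+t$ for all $t$. Comparing the distribution functions of $D$ and $D+\ell$ shows that

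$$\mathbb P(D\in\mathcal I)\le\ell\,v(u)/2\quad\text{for every interval }\mathcal I\text{ of length }\ell. \tag{11}$$

Our statistics are weighted averages of order statistics. We analyze them through Rényi's representation and the hazard rate, following Boucheron and Thomas (2012).

**Lemma C.1.** Let $\xi_{(1)}\ge\dots\ge\xi_{(k)}$ be the order statistics of $k$ independent draws from a log-concave density with hazard profile $h$. There is a fixed convex combination $L=\sum_ic_i\xi_{(i)}$ that lies, with probability at least $1/4$, in a fixed interval of length

$$C\Big(k\int_{1/(4k)}^{1/2}h^2\Big)^{-1/2}.$$

*Proof.* For $i\le k'=\lceil k/2\rceil$, put $r_i=i/(4k)$ and $c_i=h(r_i)^2/H$, where $H=\sum_{i\le k'}h(r_i)^2$. Set the other weights to zero. Since $h$ is nonincreasing and $k'/(4k)\ge1/8$,

$$H\ge4k\int_{1/(4k)}^{(k'+1)/(4k)}h^2\ge k\int_{1/(4k)}^{1/2}h^2 .$$

Let $\tilde L=\sum_ic_i\max\{\xi_{(i)},t_{1/2}\}$. Then $L=\tilde L$ with probability at least $1/2$.

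Write $Q_i=S(\xi_{(i)})$. Rényi's representation states that $-\log Q_i=\sum_{j=i}^kE_j/j$ jointly in $i$, for independent standard exponential variables $E_j$. Therefore

$$\frac{\partial\tilde L}{\partial E_j}=\frac1j\sum_{i\le j}c_iz_i,\qquad z_i=\frac{\mathbf 1\{Q_i\le1/2\}}{h(Q_i)} .$$

A Lipschitz function of independent standard exponentials has variance at most four times its expected squared gradient (Bobkov and Ledoux, 1997). Hardy's inequality states that $\sum_j(j^{-1}\sum_{i\le j}b_i)^2\le4\sum_ib_i^2$. Together they give

$$\operatorname{Var}\tilde L\le16\sum_ic_i^2\,\mathbb Ez_i^2 .$$

By (3), $z_i\le\max\{1,2Q_i/r_i\}/h(r_i)$. Also $\mathbb EQ_i^2=\frac{i(i+1)}{(k+1)(k+2)}\le32r_i^2$. Hence $\operatorname{Var}\tilde L\le C/H$. By Chebyshev's inequality, $\tilde L$ lies within two standard deviations of its mean with probability at least $3/4$, which proves the lemma. ∎

### C.1 Upper Bound for a Given Factor Density

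We show that $V_n^2\ge c\Phi$. Together with the design (5), this completes the proof of Theorem 4.3. Choose disjoint groups $J,J'$ of $k=\lfloor n/2\rfloor\ge n/3$ tasks each.

*The range $q\ge1/(2n)$.* Apply Lemma C.1 to the first factor within each group, and let $D$ be the difference of the two statistics. Let $u$ shift the first factor of every task in $J$ by one, so that $\|u\|^2=k$. With probability at least $1/16$, the statistic $D$ lies in an interval twice as long as the one in the lemma. By (11),

$$V_n^2\ge c\int_{3/(4n)}^{1/2}h^2\ge c\int_{1/(2n)}^{1/2}h^2 . \tag{12}$$

The last step uses $h(1/(2n))\le2h(1/n)$.

*The range $q\le1/(2n)$.* For each factor, define

$$D_j=\max_{i\in J}w_{ij}-\min_{i\in J'}w_{ij}.$$

By symmetry, $D_j$ is distributed as $W+W'$, where $W$ and $W'$ are independent maxima of $k$ draws. Their density $k\rho(1-S)^{k-1}$ is log-concave, so $D_j$ is log-concave too. Let $h_D$ be its hazard profile. We claim that

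$$h_D(n^2r^2)\ge c\,h(r)\qquad\text{for }r\le1/(2n). \tag{13}$$

Set $\delta=3/h(r)$. For $t\ge t_r$, we have $S(t+\delta)\le e^{-3}S(t)$ and $kS(t)/2\le\mathbb P(W>t)\le kS(t)$. It follows that $\mathbb P(W>t+\delta)\le\mathbb P(W>t)/10$.

Let $\pi=\mathbb P(W+W'>2t_r)$, so that $(nr/6)^2\le\pi\le2kr\le1/2$. Considering the larger of the two summands gives

$$\begin{aligned}\mathbb P(W+W'>2t_r+2\delta)&\le2\,\mathbb P\big(W>\delta+\max\{t_r,\ 2t_r+\delta-W'\}\big)\\&\le\tfrac15\,\mathbb P(W>2t_r+\delta-W')\le\pi/5 .\end{aligned}$$

Thus the density of $D_j$ is at least $2\pi h(r)/15$ somewhere in $(2t_r,2t_r+2\delta)$. The tail probability at that point is at most $\pi$, so (3) gives $h_D(\pi)\ge h(r)/15$. If $n^2r^2\le\pi$, then (13) follows by monotonicity. Otherwise it follows from (3) and $n^2r^2\le36\pi$.

Apply Lemma C.1 to $D_1,\dots,D_s$. Let $u$ shift all factors of all tasks in $J$ by one, so that $\|u\|^2=ks$. By (11), (13) and the substitution $q=n^2r^2$,

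$$V_n^2\ge\frac ck\int_{1/(4s)}^{1/4}h_D(q)^2\,dq\ge c\int_{q_0}^{1/(2n)}nr\,h(r)^2\,dr .$$

Adding this to (12) proves $V_n^2\ge c\Phi$. ∎

### C.2 Proof of Theorem 4.2

(a) For the uni-variance uniform density, $h(q)=1/(\sqrt{12}\,q)$. With $s=m$,

$$\Phi=\tfrac1{12}\big(n\log(2\sqrt m)+n-2\big)\asymp n\log(1+m).$$

In the design (5), every task has size $m$ and $x^\top Mx=1+\sigma^2$. The claim follows from (6) and Appendix C.1.

(b) Take $d=s=m+1$, $B=I$ and $x=(1,\dots,1)^\top/\sqrt s$. Let $X_i=I$ for $i<n$, and let the $m$ rows of $X_n$ be an orthonormal basis of $x^\perp$. Then

$$x^\top\mathcal Tx=1,\qquad x^\top Mx=\frac{1+\sigma^2}{n-1},\qquad x^\top\hat\theta=\frac1{n-1}\sum_{i<n}x^\top Y_i .$$

Put $w_i'=w_i+\sigma X_i^\top\varepsilon_i$. The residuals $Z$ are equivalent to the differences among the earlier tasks, together with the component of $w_n'-w_1'$ in $x^\perp$. The remaining component is supplied by

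$$U=x^\top\Big(w_n'-\frac1{n-1}\sum_{i<n}w_i'\Big).$$

So $(Z,U)$ is again a linear change of coordinates of $\overline{w'}$. The argument for (6) applies with $u=(0,\dots,0,x)$.

To bound $v(u)$, use $D_j=w_{nj}-\min_{i<n}w_{ij}$. Rescale the factors to be uniform on $[0,1]$, which changes only constants. Then $1-D_j$ is the sum of a uniform variable and an independent minimum of $n-1$ uniform variables. It is log-concave, and its density on $[0,1]$ satisfies

$$g(t)=1-(1-t)^{n-1},\qquad\tfrac12\min\{1,(n-1)t\}\le g(t)\le(n-1)t .$$

For $q\le1/2$, its $q$-quantile therefore lies between $\sqrt{2q/(n-1)}$ and $1$. Hence the hazard profile of $D_j$ satisfies $qh_D(q)\ge\frac12\min\{1,\sqrt{nq}\}$.

Shifting $w$ by $t\sqrt s\,u$ increases every $D_j$ by $t$. Lemma C.1 and (11), with the substitution $y=1/q$, give

$$v(u)^2\ge c\int_{1/(4s)}^{1/2}h_D^2\ge c\int_2^{4s}\frac n{n+y}\,dy=cn\log\frac{n+4s}{n+2}\ge cn\log\Big(1+\frac mn\Big).$$

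Now (6) proves (b). ∎
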